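# Optimal Stability and Generalization of Unsupervised Feature Selection: A Sharp Threshold at k + 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection keeps $k$ of $m$ input features and reconstructs the others from them. It is often applied with far fewer samples than features, and its output is expected to be stable. In this paper, we determine what can be guaranteed for this task from bounded i.i.d. samples, with no further assumption. We consider every sample size $n$, dimension $m\ge 6k$, approximation factor $\alpha\ge1$ and level $\beta$ of uniform stability. Up to absolute constants, we find the minimax excess of the test error over $\alpha$ times the linear reconstruction error of the best $k$ features.

The answer has a sharp threshold at $\alpha=k+1$. At the threshold, a polynomial-time algorithm has excess error $O(k/n)$ in every dimension, and requiring $\beta$-stability changes the optimal rate to $k/(\beta n)$. Below it, the sample size must grow with $\log m$, whatever the decoder. If the decoder must be linear, the rate $k/n$ remains attainable in polynomial time at the threshold, while below it the worst-case excess error does not tend to zero.

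## 1 Introduction

Feature selection reduces dimension while keeping the original variables, which makes its output interpretable and cheap to measure. Without labels, a standard criterion is how well the selected features reconstruct a new sample [1, 2]. The data are often very wide. One benchmark in [1] has 187 samples and 19,993 features.

Wu and Cheng [1] asked for an unsupervised feature selector with provable stability and generalization. For an autoencoder with a linear decoder, they give uniform stability $O(1/n)$ and a generalization gap $O(1/\sqrt n)$, under three assumptions on the data and the trained network. A small gap does not say that the selected features are good, since an algorithm that ignores its data also has one. The underlying question is therefore how close a stable algorithm can come to the best $k$ features, and with how many samples.

We answer this question up to absolute constants. Our contributions are the following.

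- We give a polynomial-time algorithm with expected test error at most $(k+1)\mathrm{OPT}+6k/(n+1)$ for every distribution on the unit ball. Here $\mathrm{OPT}$ is the error of the best $k$ features with their best linear decoder. The bound involves no dimension, condition number or logarithm.
- We determine the minimax excess error jointly in $n,m,k,\alpha$ and $\beta$. In particular, $k+1$ is exactly the smallest factor that can be reached with a sample size independent of the dimension. The lower bounds allow unlimited computation and arbitrary nonlinear decoders.
- We determine the minimax excess error for linear decoders. For them, distribution-free learning is possible if and only if $\alpha\ge k+1$, even in fixed dimension.

Sections 2 and 3 give background, Section 4 defines the algorithms, and Section 5 states the results. All proofs are in the Supplementary Material.

## 2 Related work

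**Stability and its statistical cost.** Uniform stability implies generalization [3], also for randomized algorithms [4]. Dagan and Feldman [5] study its sample cost in binary classification using subsampling and the exponential mechanism [6], and we use both devices. Chakraborty, Luo and Barber [7] study minimax risks under stability constraints for mean estimation and nonparametric regression. Our Lemma D is a hypercube version of the coupling argument used in these works.

**Stability of feature selection.** Xu, Caramanis and Mannor [8] show that eliminating redundant features conflicts with uniform stability. Sun and Melikechi [9] bound the reproducibility of selectors that meet error and power requirements. Neither work concerns reconstruction error. The deletion property in our Theorem 1 is a form of average sensitivity [10].

**Column subset selection.** On a fixed matrix, volume sampling comes within a factor $k+1$ of principal component analysis (PCA), and this is tight [11]. It can be implemented efficiently [12], and its bound improves with oversampling [13] or with information about the spectrum [14]. Tightness against PCA gives no lower bound for our problem, because our benchmark is itself a set of $k$ features. Our hard instances do use the simplex example of [11] as one ingredient.

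Less is known out of sample. Sood and Hastie [15] prove consistency under a generative model. A distribution-free bound follows by combining adaptive randomized pivoting [16] with the $O(\sqrt{k/n})$ excess error of PCA [17]. It reads $(k+1)\mathrm{OPT}+O(k^{3/2}/\sqrt n)$. We obtain the optimal additive term $k/n$, and we know of no earlier lower bound on the factor. A threshold of a similar kind is known in density estimation [18].

The decoder in Theorem 1 is that of Forster and Warmuth [19]. Sampling a square submatrix by its squared determinant appears in cross approximation [20]. Here it serves to prove stability.

## 3 Notations and preliminary

Let $1\le k<m$ and $K=k+1$. Samples are row vectors in the Euclidean unit ball $\mathcal X\subset\mathbb R^m$. The training set $S=(x_1,\dots,x_n)$ is drawn i.i.d. from $P$. Its sample matrix is $X$, and $S^{\backslash j}$ is $S$ without $x_j$. Put $\Sigma=\mathbb E\,x^{\mathsf T}x$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. Running times count operations on real numbers.

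A *hypothesis* $h=(F,H)$ consists of a set $F\subseteq[m]$ with $|F|\le k$ and a measurable decoder $H:\mathbb R^F\to\mathbb R^m$. Its loss and test error are
$$\ell(h,x)=\|x-H(x_F)\|^2,\qquad L_P(h)=\mathbb E_{x\sim P}\,\ell(h,x).$$
We call $h$ *linear* if $H$ is linear, and let $\mathrm{OPT}$ be the minimum of $L_P$ over linear hypotheses.

For $G\succeq0$, let $e_i(G)$ be the $i$-th elementary symmetric polynomial of its eigenvalues. Let $\tau_s(G)$ be the sum of all but its $s$ largest eigenvalues. Thus $\tau_s(\Sigma)$ is the error of rank-$s$ PCA, and $\tau_k(\Sigma)\le\mathrm{OPT}\le1$. Define
$$\varphi(G)=K\,e_K(G)/e_k(G),$$
with $\varphi(G)=0$ when $\operatorname{rank}G\le k$.

**Definition 1 (Uniform Stability).** A randomized algorithm $A$ is *$\beta$-stable* if
$$\mathbb E\,\ell(A_S,x)\le \mathbb E\,\ell(A_{S'},x)+\beta$$
for all $x\in\mathcal X$ and all $S,S'\in\mathcal X^n$ that differ in one sample. The expectations are over the randomness of $A$.

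Stability $\beta/2$ under deletion, as used in [1], implies this property. Projecting a decoder's output onto $\mathcal X$ never increases the loss and bounds it by 4. Hence $\beta=4$ amounts to no constraint.

## 4 Method

**Feature selector.** Let $q=\min\{k,\operatorname{rank}X\}$. Volume sampling draws a set $F$ of size $q$ with probability $\pi_S(F)\propto\det(X_F^{\mathsf T}X_F)$, where $X_F$ consists of the columns in $F$.

**Decoder.** Given a test input $x_F$, append it to $X_F$ as row $n+1$. Let $\Pi$ be the orthogonal projector onto the column space of the enlarged matrix. Output the projection onto $\mathcal X$ of
$$(1-\Pi_{n+1,n+1})\sum_{i\le n}\Pi_{n+1,i}\,x_i .$$
Call this hypothesis $h_{F,S}$. Algorithm $A^{\rm vol}$ draws $F\sim\pi_S$ and returns $h_{F,S}$.

**Selection by validation.** Let $0<\eta\le1/4$. Algorithm $A^{\rm exp}_\eta$ draws a uniform subsample $S_0$ of size $\lfloor\eta\lfloor n/2\rfloor\rfloor$ from the first $\lfloor n/2\rfloor$ samples. Among all $|F|=k$, it returns $h_{F,S_0}$ with probability proportional to
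$$\exp\Big(-\frac\eta8\sum_{i>\lfloor n/2\rfloor}\ell(h_{F,S_0},x_i)\Big).$$

**Linear decoders.** We regularize $G=X^{\mathsf T}X$ with a mass $\nu>0$ spread over infinitely many additional directions. Define
$$\sum_{i\ge0} f_i(G,\nu)\,t^i=e^{\nu t}\det(I+tG),\qquad \rho(G,\nu)=\frac{f_K(G,\nu)}{f_k(G,\nu)},$$
$$\nu(G)=\min\{\nu\ge1:\rho(G,\nu)\ge5\},\qquad Q(G)=K\,\nabla\rho(G,\nu(G)),$$
where $\nabla$ is the gradient in the first argument. Algorithm $A^{\rm lin}$ returns a random linear hypothesis $h$ such that
$$\mathbb E\,\ell(h,x)\le xQ(G)x^{\mathsf T}+\frac1{n+1}\quad\text{for all }x\in\mathcal X.\tag{1}$$
Lemmas F and G show that such a hypothesis exists and can be computed efficiently.

## 5 Algorithmic stability and generalization

**Generalization error bound.** Volume sampling turns out to be stable on average, on every dataset and without regularization.

**Theorem 1 (Dimension-Free Generalization).** *For every $S\in\mathcal X^n$,*
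$$\frac1n\sum_{j=1}^n d_{\rm TV}(\pi_S,\pi_{S^{\backslash j}})\le\frac kn .$$
*Algorithm $A^{\rm vol}$ runs in polynomial time, and for every $P$,*
$$\mathbb E\,L_P(A^{\rm vol}_S)\le\varphi(\Sigma)+\frac{6k}{n+1}\le(k+1)\,\mathrm{OPT}+\frac{6k}{n+1}.$$

The quantity $\varphi(\Sigma)$ is the error of volume sampling when $\Sigma$ is known. Learning both the features and the decoder thus costs only $6k/(n+1)$. Moreover, $\varphi(\Sigma)\le\frac{K}{K-s}\tau_s(\Sigma)$ for $s\le k$. So for $\epsilon\le1$, selecting $k=s-1+\lceil s/\epsilon\rceil$ features gives test error $(1+\epsilon)\tau_s(\Sigma)+O(s/(\epsilon n))$.

**The optimal trade-off.** Define the minimax excess error
$$R(\alpha,\beta)=\inf_{A\ \beta\text{-stable}}\ \sup_P\ \big(\mathbb E\,L_P(A_S)-\alpha\,\mathrm{OPT}\big),$$
and put
$$\gamma=\max\Big\{0,\,1-\frac{\alpha}{k+1}\Big\},\qquad d=\frac{k\ln(m/k)}n,\qquad \theta=\min\{1,\ \alpha-1+\sqrt d\}.$$

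**Theorem 2 (Minimax Rate).** *For all $n,k\ge1$, $m\ge6k$, $\alpha\ge1$ and $0<\beta\le4$,*
$$R(\alpha,\beta)\asymp\min\Big\{1,\frac{k}{\beta n}\Big\}+\min\Big\{\frac{\gamma^2}{\alpha},\ \frac{\gamma d}{\theta}+\frac{\gamma^2d}{\beta}\Big\}.$$

With no stability constraint and $d\le1$, the theorem includes these regimes.

| Factor | Order of the minimax excess error |
|---|---|
| $\alpha=1$ | $\sqrt{k\ln(m/k)/n}$ |
| $3/2\le\alpha\le 3K/4$ | $k/n+\min\{1/\alpha,\ k\ln(m/k)/n\}$ |
| $3K/4\le\alpha\le K$ | $k/n+\min\{(K-\alpha)^2/k^3,\ (K-\alpha)\ln(m/k)/n\}$ |
| $\alpha\ge K$ | $k/n$ |

In particular, $\sup_m R(\alpha,4)\to0$ as $n\to\infty$ if and only if $\alpha\ge k+1$. The first term of the theorem also shows that stability $\beta=O(1/n)$ is incompatible with vanishing worst-case excess error, for any factor $\alpha$. Restrictions on the data are therefore unavoidable for an accurate algorithm with the stability rate of [1].

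**Linear decoders.** Define $R^{\rm lin}(\alpha)$ in the same way, with the infimum over all algorithms that return linear hypotheses and with no stability constraint.

**Theorem 3 (Linear Decoders).** *Algorithm $A^{\rm lin}$ runs in expected polynomial time, and for every $P$,*
$$\mathbb E\,L_P(A^{\rm lin}_S)\le\varphi(\Sigma)+\frac{14(k+1)}{n+1}.$$
*For all $n,k\ge1$, $m\ge6k$ and $\alpha\ge1$,*
$$R^{\rm lin}(\alpha)\asymp\min\{1,k/n\}+\gamma^2/\alpha .$$

At the threshold, linearity costs only a constant. Below it, a nonlinear decoder is necessary even to compete with a linear benchmark.

## 6 Discussion

The threshold has a simple explanation. A few features may carry the principal components almost without noise, while being hidden among many features that agree with them on the training set. Finding them takes a number of samples that grows with $\log m$. Without them, a factor $k+1$ can be lost. Volume sampling never loses more than this factor and does not need to find them.

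Our guarantees are in expectation and use randomization. The algorithm used below the threshold enumerates all $k$-subsets. The lower bounds are worst-case, so the hard distribution may depend on $n$. We have not determined the stability trade-off when the decoder must also be linear.

## 7 Conclusions

We have determined the distribution-free trade-off between accuracy, dimension, sample size and uniform stability for reconstruction-based feature selection. The factor $k+1$, known as the worst-case gap between column selection and PCA, is also the exact boundary of dimension-free learning and of learning with linear decoders.

---

# Supplementary Material

## S1 Known results

We write $\Pi_F$ for the orthogonal projector onto the column space of $X_F$. The Frobenius norm and inner product are $\|\cdot\|_{\rm Fr}$ and $\langle\cdot,\cdot\rangle$, and $\mathbf e_a$ is a standard basis vector.

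**Theorem A ([11, 12, 13]).** *One can sample from $\pi_S$ in polynomial time, and $\mathbb E_{F\sim\pi_S}\|X-\Pi_FX\|_{\rm Fr}^2=\varphi(X^{\mathsf T}X)$. For $G\succeq0$ and $0\le s\le k$, we have $\varphi(G)\le\frac K{K-s}\tau_s(G)$.*

**Theorem B ([21, 22]).** *The function $\varphi$ is concave and homogeneous of degree one on positive semidefinite matrices. In particular, it is superadditive.*

**Theorem C (Matrix Multiplicative Weights [23]).** *Let $T\ge\ln m$. There is a polynomial-time rule that computes $Y_t\succeq0$ with trace one from $D_1,\dots,D_{t-1}$ and has the following property. For any symmetric $m\times m$ matrices $D_t$ of operator norm at most $\kappa$,*
$$\lambda_{\max}\Big(\frac1T\sum_{t\le T}D_t\Big)\le\frac1T\sum_{t\le T}\langle D_t,Y_t\rangle+2\kappa\sqrt{\frac{\ln m}T}.$$

**Property A (Newton's Inequalities).** *For nonnegative numbers, $e_{i-1}e_{i+1}\le e_i^2$. For $k$ nonnegative numbers with mean $a$, we have $j\,e_j\le(k-j+1)\,a\,e_{j-1}$ for $1\le j\le k$.*

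## S2 Proof of Theorem 1

The first lemma is the leave-one-out bound of [19] for vector responses.

**Lemma A.** *For every sample $S$ with matrix $X$ and every $|F|\le k$,*
$$\sum_j\ell(h_{F,S^{\backslash j}},x_j)\le\|X-\Pi_FX\|_{\rm Fr}^2+2k.$$

*Proof.* Let $r_j$ be row $j$ of $X-\Pi_FX$, and put $c=1-(\Pi_F)_{jj}\in[0,1]$. Before projection onto $\mathcal X$, the prediction of $x_j$ is $c(cx_j-r_j)$. By Cauchy–Schwarz, its loss is
$$\|(1-c^2)x_j+cr_j\|^2\le(1-c^2)\|x_j\|^2+\|r_j\|^2\le2(\Pi_F)_{jj}+\|r_j\|^2.$$
Sum over $j$ and use $\operatorname{tr}\Pi_F\le k$. ∎

*Proof of Theorem 1.* Let $q=\min\{k,\operatorname{rank}X\}$. Draw a set $T$ of $q$ rows and a set $F$ of $q$ columns with probability proportional to $\det(X_{T,F})^2$. By Cauchy–Binet, $F\sim\pi_S$. Put $p_j=\Pr(j\in T)$, so that $\sum_jp_j=q\le k$.

Suppose $p_j<1$. Then some nonzero $q\times q$ minor avoids row $j$, so $\pi_{S^{\backslash j}}$ also samples sets of size $q$. By Cauchy–Binet again, the law of $F$ given $j\notin T$ is $\pi_{S^{\backslash j}}$. Hence $d_{\rm TV}(\pi_S,\pi_{S^{\backslash j}})\le p_j$. This also holds when $p_j=1$, and the first claim follows.

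Now let $S$ have $n+1$ i.i.d. points. Losses lie in $[0,4]$, so Lemma A and Theorem A give
$$\sum_j\mathbb E_{F\sim\pi_{S^{\backslash j}}}\ell(h_{F,S^{\backslash j}},x_j)\le\mathbb E_{F\sim\pi_S}\sum_j\ell(h_{F,S^{\backslash j}},x_j)+4k\le\varphi(X^{\mathsf T}X)+6k.$$
The expectation of each term on the left is the expected test error of $A^{\rm vol}$ on $n$ samples. By Theorem B, $\mathbb E\varphi(X^{\mathsf T}X)\le(n+1)\varphi(\Sigma)$. Finally, $\varphi(\Sigma)\le K\tau_k(\Sigma)\le K\,\mathrm{OPT}$. The argument also covers $n=0$. ∎

## S3 Proof of Theorem 2: upper bound

**Lemma B.** *If $G\succeq0$ and $\operatorname{tr}G\le1$, then $\varphi(G)\le\alpha\tau_k(G)+4\gamma^2/\alpha$.*

*Proof.* We may assume $\operatorname{rank}G>k$. Write $\tau=\tau_k(G)$ and $z=\varphi(G)/K$. Let $u_i$ and $t_i$ be the elementary symmetric polynomials of the $k$ largest eigenvalues and of the remaining ones, respectively. For $0\le i\le k$, put $v_i=u_{k-i}t_i$ and $w_i=u_{k-i}t_{i+1}$. Then $e_k=\sum v_i$ and $e_K=\sum w_i$.

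Expanding the product $\tau t_i$ shows that $\tau t_i\ge(i+1)t_{i+1}$. The $k$ largest eigenvalues have mean at most $1/k$. With Property A, we obtain
$$\tau v_i\ge(i+1)w_i,\qquad v_{i+1}\ge\frac{k(k-i)}{i+1}w_i\quad(i<k).$$
Split each $v_i$ into the fractions $\frac{i+2}{2(i+1)}$ and $\frac i{2(i+1)}$. Apply the first inequality to the first part and the second inequality to the second part. This gives
$$\tau e_k\ge\sum_{i=0}^kw_i\Big[\frac{i+2}2+\frac{\tau k(k-i)}{2(i+2)}\Big].$$
For the index $i$ with the smallest bracket, $\tau$ is at least $z$ times that bracket. In particular, $\tau/(i+2)\ge z/2$. Also $kz\le\varphi(G)\le1$, by Theorem A with $s=0$. Therefore
$$\tau\ge z\Big[1+\frac i2+\frac{zk(k-i)}4\Big]\ge z+\frac{k^2z^2}4\ge\frac\varphi K+\frac{\varphi^2}{16}.$$
It follows that $\varphi-\alpha\tau\le\gamma\varphi-\alpha\varphi^2/16\le4\gamma^2/\alpha$. ∎

**Lemma C.** *For $m\ge6k$, algorithm $A^{\rm exp}_\eta$ is $4\eta$-stable and has expected test error at most $(1+2\eta)\mathrm{OPT}+50d/\eta$.*

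*Proof.* A sample in the first half is used with probability at most $\eta$. Replacing a sample in the second half changes each selection probability by a factor of at most $e^\eta$. In both cases the output law moves by at most $\eta$ in total variation, which proves stability.

Condition on $S_0$. Exchanging a validation sample with an independent test sample shows that the expected test error is at most $e^\eta$ times the expected mean validation loss. Under exponential weights, that loss exceeds its minimum over $F$ by at most
$$\frac{8\ln\binom mk}{\eta\lceil n/2\rceil}\le\frac{32d}\eta$$
in expectation. For an optimal set $F$, Lemma A and exchangeability give
$$\mathbb EL_P(h_{F,S_0})\le\mathrm{OPT}+\frac{2k}{|S_0|+1}\le\mathrm{OPT}+\frac{6d}\eta.$$
The expected test error is thus at most $e^\eta(\mathrm{OPT}+38d/\eta)$. ∎

*Proof of the upper bound.* The zero decoder gives $R\le1$. Let $A'$ run $A^{\rm vol}$ on a uniform subsample of size $\lfloor\beta n/8\rfloor$. It is $\beta/2$-stable, with expected error at most $\varphi(\Sigma)+48k/(\beta n)$. By Lemma B,
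$$R\le 48k/(\beta n)+4\gamma^2/\alpha.$$
It remains to show $R\lesssim k/(\beta n)+\gamma d/\theta+\gamma^2d/\beta$ when $\alpha<K$.

If $\alpha\le1+k/2$, then $\gamma\ge1/4$. Use $A^{\rm exp}_\eta$ with $\eta=\min\{\beta,\theta\}/4$. Its excess error is at most $(\theta/2-(\alpha-1))_++50d/\eta$. The first term vanishes if $\alpha-1\ge\sqrt d$. Otherwise $\theta\le2\sqrt d$, and that term is at most $2d/\theta$. Thus $R\lesssim d/\theta+d/\beta$.

If $1+k/2<\alpha<K$, put
$$q=\frac{K-\alpha}{K-5/4}\le\min\{1,3\gamma\},\qquad\eta=\frac18\min\{1,\beta/q\}.$$
Run $A^{\rm exp}_\eta$ with probability $q$, and $A'$ otherwise. The stability is at most $4q\eta+\beta/2\le\beta$. The coefficient of $\mathrm{OPT}$ is at most $5q/4+(1-q)K=\alpha$. The additive error is at most
$$\frac{48k}{\beta n}+\frac{50qd}\eta\lesssim\frac k{\beta n}+\gamma d+\frac{\gamma^2d}\beta.\qquad∎$$

## S4 Proof of Theorem 2: lower bound

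### S4.1 A consequence of stability

**Lemma D.** *For $\omega\in\{\pm1\}^T$, let $P_\omega=P_0+p\sum_{t\le T}D_{t,\omega_t}$, where the $D_{t,s}$ are probability measures and $P_0$ is a measure of mass $1-Tp$. Let $\bar P$ be the average of the $P_\omega$. If $A$ is $\beta$-stable, $\omega$ is uniform and $S\sim P_\omega^n$, then*
$$\mathbb E\,L_{P_\omega}(A_S)\ge\inf_hL_{\bar P}(h)-\beta nTp^2/2.$$

*Proof.* The samples drawn before and after flipping $\omega_t$ can be coupled to differ in at most $np$ positions on average. Applying stability and averaging over $\omega$ gives
$$\mathbb EL_{D_{t,-\omega_t}}(A_S)\le\mathbb EL_{D_{t,\omega_t}}(A_S)+\beta np.$$
Now use $\bar P=P_\omega+\frac p2\sum_t(D_{t,-\omega_t}-D_{t,\omega_t})$. ∎

### S4.2 The hard distributions

Fix $b\in[k]$ and put $B=\lfloor k/b\rfloor$. Write $k=b_1+\dots+b_B$ with $b\le b_i\le2b-1$. Let
$$w_i=b_i+1,\qquad W=\sum_iw_i\in[k,2k],\qquad J=\Big\lfloor\log_2\Big(\frac m{2k}-1\Big)\Big\rfloor\ge1.$$
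Then $d/3\le kJ/n\le2d$.

There are $B$ blocks, and block $i$ has $w_i$ *indices*. Each index $a$ owns one *ordinary* coordinate $y_a$ and $2^J$ *candidate* coordinates $(a,v)$, where $v\in\{\pm1\}^J$. This uses $W(1+2^J)\le m$ coordinates. Any others are always zero.

Choose positive parameters with $\sigma\le1/(16b^2)$, $WJp\le1/2$ and $m\varepsilon^2\le1/2$. Put $\lambda=1/(4b)$ and $\psi=\sigma/(2B)$. Every nonzero sample is supported on one block. A block with $w$ indices has two kinds of samples.

- **Typical samples.** Take $y=\sqrt w\,U\Gamma^{1/2}$, with $U$ uniform on the unit sphere of $\mathbb R^w$. The matrix $\Gamma$ has eigenvalue $\sigma$ on the all-ones vector and $\lambda$ on its orthogonal complement. Every candidate $(a,v)$ equals $\varepsilon(y_a-\bar y)$, where $\bar y$ is the mean of the entries of $y$.
- **Rare samples of type $(a,t)$ and sign $s$**, for $t\in[J]$ and $s=\pm1$. Take $y=\xi(\mathbf e_a-\mathbf e_{a'})/2$, where $\xi$ is a uniform sign and $a'\ne a$ is a uniform index of the block. Candidates follow the same formula as before, except that $(a,v)$ equals zero when $v_t\ne s$. We then say that $(a,v)$ *misses* the sample.

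In both cases $\|y\|^2\le1/2$, and the candidates have total squared norm at most $m\varepsilon^2$. So all samples lie in $\mathcal X$.

A distribution is *admissible* if it gives mass $1/(2B)$ to the typical samples of each block, mass $p$ to each type, and the remaining mass to the origin. The mass of a type may be split arbitrarily between its two signs. Let $\mu(a,v)\le Jp$ be the mass that $(a,v)$ misses.

Block $i$ is *regular* for $h$ if $h$ selects exactly $b_i$ of its coordinates and these have distinct indices.

**Lemma E.** *For every admissible $P$ and every hypothesis $h$, we have $L_P(h)\ge\sum_ig_i$. Here $g_i=w_i\psi$ if block $i$ is not regular. For a regular block,*
$$g_i=w_i\psi\Big(1-\frac{w_i\sigma}\lambda\Big)+\sum_{(a,v)\text{ selected in block }i}\Big(\frac{\mu(a,v)}4-2\psi\Big).$$
*If a regular block has $w_i=2$ and its selected coordinate is a candidate $(a,v)$, one may instead take $g_i=\psi+\mu(a,v)/2$.*

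*Proof.* Suppose $h$ selects $r_i$ coordinates of block $i$, and write $w=w_i$. Put $\Lambda=\lambda/(4B)\ge w\psi$. We show that the samples of this block contribute at least $g_i+\Lambda(b_i-r_i)$ to $L_P(h)$. This suffices, because $\sum_i(b_i-r_i)\ge0$. We count only errors on ordinary coordinates. If $r_i>b_i$, the claimed bound is nonpositive, so assume $r_i\le b_i$.

On typical samples, the selected coordinates are linear functions of $y$. Let $N$ be a subspace on which they all vanish, and let $\Pi$ project onto $N\Gamma^{-1/2}$. The reflection $U\mapsto U-2U\Pi$ preserves both the law of $U$ and the decoder's input. Averaging over each reflected pair shows that any decoder has mean error at least
$$\mathbb E\|\sqrt w\,U\Pi\Gamma^{1/2}\|^2=\operatorname{tr}(\Pi\Gamma).\tag{2}$$

*A block that is not regular.* At least $1+\max\{1,b_i-r_i\}$ indices have no selected coordinate. Let $N$ consist of the vectors supported on those indices with sum zero. By (2), the contribution is at least
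$$2\Lambda\max\{1,b_i-r_i\}\ge w\psi+\Lambda(b_i-r_i).$$

*Typical samples of a regular block.* Let $c$ be the unique index with no selected coordinate, and let $j$ be the number of selected candidates. Define $u\in\mathbb R^w$ to be $1/w$ at the indices of these candidates, $1-j/w$ at $c$, and zero elsewhere. Its entries sum to one, so all selected coordinates vanish on $u$. Moreover,
$$1-\frac{2j}w\le\|u\|^2\le1,\qquad u\Gamma^{-1}u^{\mathsf T}\le\frac1{w\sigma}+\frac1\lambda.$$
By (2), the mean error is at least
$$\frac{\|u\|^2}{u\Gamma^{-1}u^{\mathsf T}}\ge w\sigma-2j\sigma-\frac{(w\sigma)^2}\lambda.$$
When $w=2$ and $j=1$, the left side equals $\sigma$. Multiplying by the mass $1/(2B)$ gives the terms of $g_i$ that do not involve $\mu$.

*Rare samples of a regular block.* Let $C$ be the set of indices of the selected candidates, and let $\mu_a$ be the mass missed by the one at $a\in C$. Put $\mu_c=Jp$, which is at least every $\mu_a$.

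Fix $a'\ne c$ and $\xi$. Among the rare samples with these values, consider those whose first index is $c$, and those whose first index lies in $C\setminus\{a'\}$ and which the selected candidate misses. The decoder's input is the same on all of them. Their ordinary parts are $\xi(\mathbf e_a-\mathbf e_{a'})/2$, with masses $\mu_a/(2b_i)$. Let $M$ be the sum of these $\mu_a$, including $\mu_c$. Then
$$\min_z\sum_a\mu_a\|\mathbf e_a-z\|^2=M-\frac{\sum_a\mu_a^2}M\ge M-\mu_c.$$
The two values of $\xi$ therefore contribute at least $\frac1{4b_i}\sum_{a\in C\setminus\{a'\}}\mu_a$ in total.

For $a'=c$, the input is zero on every missed sample. By symmetry in $\xi$, these samples contribute at least $\frac1{2b_i}\sum_{a\in C}\mu_a$.

Each $a\in C$ is counted for $b_i$ values of $a'$, so the total is at least $\frac14\sum_{a\in C}\mu_a$. When $w=2$, the case $a'=c$ alone gives the coefficient $1/2$. ∎

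### S4.3 Completion of the proof

Below, $\omega$ is a uniform sign vector, and we bound the excess error on average over $P_\omega$. We omit terms $\alpha m\varepsilon^2$, since $\varepsilon$ can tend to zero after the algorithm is fixed.

**Step 1: the term $k/(\beta n)$.** Index $2k$ coordinates by $[k]\times\{\pm1\}$. In Lemma D, take $T=k$, let $D_{t,s}$ be uniform on $\pm\mathbf e_{(t,s)}$, and put $P_0$ at the origin. Let $p=\min\{1/k,\,1/(2\beta n)\}$. Every $P_\omega$ has $\mathrm{OPT}=0$. Any hypothesis omits at least $k$ of these coordinates, so $L_{\bar P}(h)\ge kp/2$. Hence
$$R\ge kp/4\gtrsim\min\{1,k/(\beta n)\}.$$
This completes the proof for $\alpha\ge K$. Assume from now on that $\alpha<K$.

**Step 2: the term $\gamma^2d/\beta$.** Take $b=\min\{k,\lceil2\alpha\rceil\}\le3\alpha$. Either there is one block with $w_1=K$, or all $w_i>2\alpha$. In both cases $w_i-\alpha\ge\gamma w_i/2$. For $0<\Delta\le\gamma/(12\alpha)$, set
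$$p=\frac\Delta{WJ},\qquad\sigma=\frac{B\Delta}{16W}\le\frac\gamma{64b^2}.$$
Then $Jp=32\psi$, $\Delta=32W\psi$ and $w_i\sigma/\lambda\le\gamma/8$.

Let $Z$ count the indices at which $h$ selects a candidate with $\mu<Jp/4$. For every admissible $P$, Lemma E gives
$$L_P(h)\ge W\psi\Big(1-\frac\gamma8\Big)-2\psi Z\ge\alpha B\psi+\frac{\gamma\Delta}{100}-\frac{\Delta Z}{16W}.\tag{3}$$

Let $P_\omega$ be the admissible distribution in which type $(a,t)$ always has sign $\omega_{a,t}$. The candidate $(a,\omega_a)$, where $\omega_a=(\omega_{a,t})_t$, never misses. Select it for $b_i$ indices of each block. A linear decoder then recovers $y-\bar y\mathbf 1$ exactly, because its entries sum to zero. Predicting zero on the candidates gives
$$\mathrm{OPT}\le B\psi+m\varepsilon^2.\tag{4}$$

Under $\bar P$, every candidate has $\mu=Jp/2$, so $Z=0$. Take $\Delta=\min\{\gamma/(12\alpha),\ \gamma kJ/(100\beta n)\}$. Lemma D with $T=WJ$, together with (3) and (4), yields
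$$R\ge\frac{\gamma\Delta}{100}-\frac{\beta n\Delta^2}{2WJ}\ge\frac{\gamma\Delta}{200}\gtrsim\min\Big\{\frac{\gamma^2}\alpha,\frac{\gamma^2d}\beta\Big\}.$$

**Step 3: the term $\gamma d$.** Use the same family with $\Delta=\min\{\gamma/(12\alpha),\ kJ/(16n)\}$, so that $np\le1/16$. Condition on the training set, including the type and sign of each rare sample. The algorithm's output is then independent of $\omega$. Since $L_P$ is linear in $P$, we may apply (3) to the conditional mean of $P_\omega$. This distribution is admissible, and it splits every unseen type equally between the two signs.

If at most $J/2$ types of index $a$ were seen, all its candidates have $\mu\ge Jp/4$. Any $s$ given types are all seen with probability at most $(np)^s$. So more than $J/2$ types of $a$ are seen with probability at most $2^J(np)^{J/2}\le2^{-J}$. Thus $\mathbb EZ\le W2^{-J}$, and
$$R\ge\Delta\Big(\frac\gamma{100}-\frac{2^{-J}}{16}\Big).$$
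If $2^{-J}\le\gamma/13$, this gives $R\ge\gamma\Delta/200\gtrsim\min\{\gamma^2/\alpha,\gamma d\}$. Otherwise $\gamma J\le7$, so $\gamma d\le21k/n$, and the same bound follows from Step 1.

**Step 4: the term $\gamma d/\theta$.** Step 3 covers $\theta>1/40$. Otherwise $\theta=\alpha-1+\sqrt d$. Take
$$b=1,\qquad\delta=20\theta\le\tfrac12,\qquad p=\frac1{24n\delta^2},\qquad\sigma=2kJp\le\frac1{2400}.$$
Then $\psi=Jp$, and the total rare mass is $\sigma$. Now let $P_\omega$ give type $(a,t)$ the sign $\omega_{a,t}$ with probability $(1+\delta)/2$. Select one candidate $(a,\omega_a)$ per block and decode as in Step 2. Each miss costs $1/2$, so
$$\mathrm{OPT}\le kJp\,(5/4-\delta/4)+m\varepsilon^2.$$

Condition as in Step 3, and let $\hat\omega$ be the conditional mean of $\omega$. Under the conditional mean of $P_\omega$,
$$\mu(a,v)=\frac p2\sum_t(1-\delta v_t\hat\omega_{a,t}).$$
The quantity $\mathbb E|\hat\omega_{a,t}|$ is the total variation distance between the laws of the labelled training set given $\omega_{a,t}=1$ and given $\omega_{a,t}=-1$. With the other signs fixed, the Kullback–Leibler divergence per sample is $p\delta\ln\frac{1+\delta}{1-\delta}\le3p\delta^2$. Convexity and Pinsker's inequality give
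$$\mathbb E|\hat\omega_{a,t}|\le\sqrt{3np\delta^2/2}=1/4.$$

Let $\mu_i^*$ be the smallest missed mass of a candidate in block $i$. The block has $2J$ types, so $\mathbb E\mu_i^*\ge Jp(1/2-\delta/4)$. In Lemma E, a regular block that selects a candidate has $g_i\ge Jp+\mu_i^*/2$. Every other block has $g_i\ge(2-16\sigma)Jp\ge Jp+\mu_i^*/2$. The expected test error is therefore at least $kJp(5/4-\delta/8)$. Since $\alpha-1\le\delta/20$,
$$R\ge kJp\Big(\frac\delta8-\frac54(\alpha-1)\Big)\ge\frac{kJp\delta}{16}\gtrsim\frac d\theta.$$

The largest of the bounds in Steps 1–4 is at least a constant multiple of the expression in Theorem 2. ∎

**Remark.** The threshold persists when all features lie in $[-1,1]$ and the loss is the mean squared error per feature. Take $\varepsilon=1$ and repeat each ordinary coordinate $r$ times. The bound of Lemma E is multiplied by a factor tending to $1/W$ as $r\to\infty$, while the candidates' share of the benchmark's loss tends to zero. For every $n$ and $\alpha<K$, Step 3 with large $J$ then gives a dimension in which the excess error is $\gtrsim\gamma^2/(\alpha k)$.

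## S5 Proof of Theorem 3

We write a linear hypothesis as $x\mapsto xM$, where $M$ has at most $k$ nonzero rows. Its loss is $xE_Mx^{\mathsf T}$, with $E_M=(I-M)(I-M)^{\mathsf T}$.

**Lemma F.** *Suppose $0\preceq Q\preceq KI$ and $\langle Q,Y\rangle\ge\varphi(Y)$ for all $Y\succeq0$. For $0<\delta\le1$, one can find linear hypotheses $M_1,\dots,M_T$ with $\frac1T\sum_tE_{M_t}\preceq Q+\delta I$, in expected time polynomial in $m$ and $1/\delta$.*

*Proof.* Put $\zeta=\delta/(4K)$. Given $Y\succeq0$ of trace one, let $Y'=Y+(\zeta/m)I$. Apply volume sampling to $(Y')^{1/2}$ and fit the least-squares decoder $M$. By Theorem A and Markov's inequality, an expected $O(1/\zeta)$ trials produce $M$ with
$$\langle E_M,Y'\rangle\le(1+\zeta)\varphi(Y')\le\langle Q,Y\rangle+3\zeta K.$$
Consequently $\langle E_M-Q,Y\rangle\le3\delta/4$ and $\operatorname{tr}E_M\le2Km/\zeta$.

In Theorem C, answer each $Y_t$ in this way, with $D_t=E_{M_t}-Q$ and $\kappa=2Km/\zeta$. After $T=\lceil64\kappa^2\delta^{-2}\ln m\rceil$ rounds, the average of the $D_t$ has largest eigenvalue at most $\delta$. ∎

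**Lemma G.** *For every $G\succeq0$, the matrix $Q(G)$ satisfies the hypotheses of Lemma F. If $G=\sum_jx_j^{\mathsf T}x_j$ with $x_j\in\mathcal X$, then*
$$\sum_jx_j\,Q(G-x_j^{\mathsf T}x_j)\,x_j^{\mathsf T}\le\varphi(G)+13K.$$

*Proof.* **Properties of $\rho$.** We have $f_i(G,\nu)=\lim_{N\to\infty}e_i(G\oplus\frac\nu NI_N)$. By Theorem B, $\rho$ is jointly concave and homogeneous of degree one, and
$$K\rho(G+sY,\nu)\ge K\rho(G,\nu)+s\varphi(Y)\qquad(Y\succeq0,\ s\ge0).$$
Differentiating at $s=0$ gives $\langle K\nabla\rho,Y\rangle\ge\varphi(Y)$. In particular, $\nabla\rho\succeq0$. So $\rho(G,\nu)\ge\rho(0,\nu)=\nu/K$, and $\nu(G)$ is finite.

We also have $\partial_\nu f_i=f_{i-1}$, with $f_{-1}=0$. By Property A,
$$\partial_\nu(f_i/f_{i-1})=1-f_if_{i-2}/f_{i-1}^2\in[0,1].\tag{5}$$

The matrix $\nabla\rho$ is diagonal in an eigenbasis of $G$. Fix an eigenvalue $\lambda$, let $g_i$ be $f_i$ with that eigenvalue removed, and put $r=g_k/g_{k-1}$. Since $f_i=g_i+\lambda g_{i-1}$,
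$$\partial_\lambda\rho=\frac{g_k^2-g_Kg_{k-1}}{f_k^2}=\partial_\nu\Big(\frac{g_K}{g_k}\Big)\Big(\frac r{r+\lambda}\Big)^2,\qquad\partial_\lambda\ln f_k=\frac1{r+\lambda}.\tag{6}$$
Furthermore, $\rho$ is a weighted average of $g_K/g_k$ and $r$. Property A therefore gives $r\ge\rho$.

Append a zero eigenvalue to $G$. By (6), the derivative of $\rho$ in this eigenvalue is $\partial_\nu\rho$. A symmetric concave function has its largest partial derivative at its smallest argument. Hence
$$0\preceq\nabla\rho\preceq(\partial_\nu\rho)I\preceq I.\tag{7}$$
This proves the first claim.

As $\nu\downarrow0$, we have $K\rho(G,\nu)\to\varphi(G)$. This is continuity if $\operatorname{rank}G\ge k$. Otherwise Theorem A gives $\rho\le\nu$. By (5), $\rho(G,1)\le\varphi(G)/K+1$, and so
$$5\le\rho_0:=\rho(G,\nu(G))\le\varphi(G)/K+5.\tag{8}$$

**Deleting one sample.** Let $x=x_j$ and $G'=G-x^{\mathsf T}x$. Put $\nu=\nu(G)$, $\nu'=\nu(G')$ and $\chi=\rho_0/(\rho_0-1)$. By (7), $\rho$ is monotone in $G$, and $s\mapsto\rho(G-sx^{\mathsf T}x,\nu+s)$ is nondecreasing on $[0,1]$. Hence $\nu\le\nu'\le\nu+1$. Also by (7), $\rho(G',\nu)\ge\rho_0-1$. Thus $r\ge\rho_0-1$ at $(G',\nu)$, for every eigenvalue of $G'$.

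First keep $G'$ fixed and increase $\nu$ to $\nu'$ in (6). The factor $\partial_\nu(g_K/g_k)$ does not increase, by concavity. By (5), $r$ increases by an amount in $[0,1]$, so $r/(r+\lambda)$ grows by a factor of at most $\chi$. Therefore
$$\nabla\rho(G',\nu')\preceq\chi^2\,\nabla\rho(G',\nu).$$

Next keep $\nu$ fixed. Both $f_k$ and $f_K$ are affine along the rank-one path $G'+sx^{\mathsf T}x$, so $f_k^2\cdot x\nabla\rho\,x^{\mathsf T}$ is constant along it. By (6),
$$\frac{f_k(G,\nu)}{f_k(G',\nu)}=1+x\,\nabla\ln f_k(G',\nu)\,x^{\mathsf T}\le\chi.$$
Combining the two comparisons gives $xQ(G')x^{\mathsf T}\le\chi^4\,xQ(G)x^{\mathsf T}$.

**Summing.** Euler's identity gives $\langle Q(G),G\rangle=K(\rho_0-\nu\,\partial_\nu\rho)\le K\rho_0$. The function $z^5/(z-1)^4-z$ decreases for $z>1$ and is less than 8 at $z=5$. So the sum in the lemma is at most $K\rho_0\chi^4\le K(\rho_0+8)$, and (8) finishes the proof. ∎

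*Proof of Theorem 3.* **Upper bound.** Apply Lemma F to $Q(G)$ with $\delta=1/(n+1)$, and return a uniformly random $M_t$. This achieves (1). Now apply Lemma G to $n+1$ i.i.d. points. Exchangeability and Theorem B give
$$\mathbb EL_P(A^{\rm lin}_S)\le\varphi(\Sigma)+\frac{13K+1}{n+1}.$$
Together with Lemma B and the zero decoder, this yields $R^{\rm lin}\lesssim\min\{1,k/n\}+\gamma^2/\alpha$.

**Lower bound.** Projecting outputs onto $\mathcal X$ shows that $R^{\rm lin}(\alpha)\ge R(\alpha,4)\gtrsim\min\{1,k/n\}$.

Now let $\alpha<K$, and fix an algorithm with linear output $M$. We may assume that its worst-case excess error is at most 1. Let $P$ be any $P_\omega$ from Step 2 of Section S4.3, with $\Delta=\gamma/(12\alpha)$. Let $P'$ draw a uniform standard basis vector with probability $1/(2n)$, and draw from $P$ otherwise.

With probability at least $1/2$, a training set from $P'$ is drawn entirely from $P$. Hence
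$$\frac12\cdot\frac1{2nm}\,\mathbb E_{S\sim P^n}\|I-M\|_{\rm Fr}^2\le\mathbb E_{S\sim (P')^n}L_{P'}(M)\le1+\alpha.$$
So $\mathbb E_{S\sim P^n}\|M\|_{\rm Fr}^2\le C$, where $C$ depends on $n,m,\alpha$ but not on $\varepsilon$.

Let $M_0$ be $M$ with its candidate rows set to zero. When both $S$ and $x$ are drawn from $P$, we have $\mathbb E\|x(M-M_0)\|^2\le Cm\varepsilon^2$. The hypothesis $M_0$ selects no candidate, so (3) applies to it with $Z=0$. By Minkowski's inequality,
$$\sqrt{\mathbb EL_P(M)}\ge\sqrt{\alpha B\psi+\gamma\Delta/100}-\varepsilon\sqrt{Cm}.$$
Use (4) and let $\varepsilon\to0$. The worst-case excess error is at least $\gamma\Delta/100=\gamma^2/(1200\alpha)$. ∎
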